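# Compressive Periodogram Reconstruction Below the Sparse Ruler Limit: Minimax Rates Under Independent Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation-based reconstruction of the powers in $N$ uniform bins from one periodic sampler needs $M\ge\sqrt N$ channels. This paper determines the attainable accuracy with fewer channels. Each of $\tau$ sensors observes $L$ frequency points per bin. The user signals are independent and Gaussian with powers in $[0,1]$, and the noise variance is $\sigma^2>0$. The fading is Rayleigh, flat within a bin, and independent across bins and sensors. Fix an integer $k\ge2$ and suppose that $C_0M^{2k-2}\le N\le M^{2k}/C_0$, where $C_0$ depends only on $k$. We prove that the minimax mean square error per bin, over all estimators and all linear samplers common to the sensors, equals

$$\min\Big\{1,\ \Big(\frac N{M^2}+\frac{(1+\sigma^2)^2N^2}{M^2L}\Big)\tau^{-1/k}\Big\}$$

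up to factors that depend only on $k$. An explicit coset pattern and a cumulant of the zero-filled periodogram attain this rate without any sparsity assumption. We also determine the rate when $Z$ coset patterns are shared among the sensors and $N/Z$ satisfies the same inequalities.

## I. Introduction

Power spectrum estimation from sub-Nyquist samples rests on a counting argument: $M$ sampling channels supply about $M^2$ correlations. Ariananda, Romero, and Leus [1] made this precise for a band split into $N$ uncorrelated bins. The coset correlation matrix determines the bin powers exactly when the active cosets form a circular sparse ruler, which forces $M(M-1)+1\ge N$. They also computed the variance of their estimate for white Gaussian input. Their work is driven by two questions: how strong can the compression be, and what does it cost in accuracy?

This paper answers both questions below the ruler limit, for an idealized form of the fading model simulated in [1]. There, fading is averaged out over the sensors. However, independent fading in different bins leaves information in the distribution of the samples that their correlation matrix does not contain. Define

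$$V=\frac N{M^2}+\frac{(1+\sigma^2)^2N^2}{M^2L}.\tag{1}$$

When $N$ lies between $M^{2k-2}$ and $M^{2k}$, with a constant margin at both ends, we show that the best worst-case mean square error (MSE) has order $\min\{1,V\tau^{-1/k}\}$. The price of leaving the ruler regime is thus that the number of sensors is replaced by its $k$-th root.

Earlier compression limits concern second-order statistics, for multi-coset samplers [2], [3] as well as dense samplers [4]. The same holds for the sample complexity of ruler-based covariance estimation [5] and for recent work on the smallest rulers [6]. In [7], the rate per sensor is lowered by giving different patterns to different groups of sensors. Unlike [7], we do not need the patterns to cover all lags, even jointly.

That non-Gaussian signals permit more unknowns is well established. Cumulants of order $2k$ create a virtual array [8], [9], which multilevel nested geometries can fill [10]. In fluctuation microscopy, the $k$-th cumulant of an intensity raises the point spread function to the $k$-th power [11]. Our estimator adapts the idea of [11], and our pattern combines the levels of [10] with Singer difference sets [12].

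The main issue here is whether such methods are statistically optimal. The information in fluctuation microscopy has been studied for a few sources [13]. Underdetermined source separation is known to admit exponentially hard instances in low dimension [14], and moment matching gives sharp rates for multi-reference alignment [15]. Our converse has to be sharp in $N$, $M$, $L$, $\sigma^2$, and $\tau$ at once, and it has to cover every sampler, however ill-conditioned. We know of no earlier bound of this kind.

Under the model of Section II, our contributions are as follows.

- For $N\ge C_0M^{2k-2}$, we prove a lower bound of order $\min\{1,V\tau^{-1/k}\}$ for every linear sampler and every estimator.
- If also $N\le M^{2k}/C_0$, we attain this bound with an explicit coset pattern. Dense analog mixing therefore gains at most a constant factor in this range.
- For $Z$ coset patterns, we show that the same law holds with $k$ determined by $N/Z$. For such patterns and powers in $[1/2,1]$, the rate becomes $\min\{1,V^k/\tau\}$.

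Section II gives the model. Sections III and IV describe the sampler and the estimator, and Section V states the main theorems. Section VI treats several patterns, and Section VII concludes. Proofs are in the appendices.

*Notation:* We write $e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $(L)_s=L(L+1)\cdots(L+s-1)$. Bins, cosets, and lags are indexed by $\mathbb Z_N$. The integer $k\ge2$ is fixed. Positive constants $c,C$ depend only on $k$ and may change between lines, and $a\asymp b$ means $cb\le a\le Cb$. Gamma variables have unit scale.

## II. System Model

### A. Model Description and Problem Statement

Let $\mathbf x_{t,l}\in\mathbb C^N$ contain the spectrum at the $l$-th frequency point of each bin, as received by sensor $t$. The observations are

$$\mathbf y_{t,l}=\mathbf A\mathbf x_{t,l},\qquad t=1,\dots,\tau,\quad l=1,\dots,L.\tag{2}$$

The sampler $\mathbf A$ is a known complex matrix with at most $M$ rows and with columns $\mathbf a_i$. Activating a set $\mathcal M\subset\mathbb Z_N$ of cosets gives $\mathbf a_i=(e(ni/N))_{n\in\mathcal M}$, up to normalization [1].

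*Assumption 1: The entries of $\mathbf x_{t,l}$ are*

$$[\mathbf x_{t,l}]_i=\sqrt{P_i}\,H_{t,i}U_{t,i,l}+\sigma W_{t,i,l},$$

*where $\sigma>0$ and all $H_{t,i},U_{t,i,l},W_{t,i,l}$ are independent $\mathcal{CN}(0,1)$ variables. None of them is observed directly.*

The power gains $g_{t,i}=|H_{t,i}|^2$ are exponential with mean one. Given these gains, the $L$ observations of sensor $t$ are independent $\mathcal{CN}(\mathbf 0,\mathbf R_t)$ vectors, with

$$\mathbf R_t=\sum_i(P_ig_{t,i}+\sigma^2)\,\mathbf b_i,\qquad \mathbf b_i=\mathbf a_i\mathbf a_i^H.\tag{3}$$

*Problem Statement: Determine*

$$\mathcal R=\inf_{\mathbf A}\ \inf_{\hat{\mathbf P}}\ \sup_{\mathbf P\in[0,1]^N}\frac1N E\|\hat{\mathbf P}-\mathbf P\|^2,\tag{4}$$

*where $\hat{\mathbf P}$ may be any function of all the observations and of $\sigma$.*

### B. Interpretation of the Model

Assumption 1 describes unsynchronized sensors and one user per bin, with flat power and flat Rayleigh fading in each bin. Leakage between frequency points is neglected. In the angular problem of [1], the same equations describe a fixed array that takes $L$ snapshots in each of $\tau$ coherence intervals.

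The assumption is stronger than the uncorrelatedness required in [1], and some extra structure is necessary. If all gains were equal to one, the data would be Gaussian. The $\mathbf b_i$ are linearly dependent when $M^2<N$, so no number of sensors would then identify $\mathbf P$.

## III. Compression and Reconstruction

### A. Identifiability

We first record what replaces the ruler condition. The following statement is in the spirit of the classical uniqueness theorems for linear structures [16]. A direct proof is in Appendix A.

*Proposition 1: Under Assumption 1, the distribution of the samples from a nonempty pattern $\mathcal M$ determines every $\mathbf P\in[0,1]^N$ if and only if $N$ and the differences of the elements of $\mathcal M$ have greatest common divisor one. This holds whether or not $\sigma$ is known.*

Two adjacent cosets therefore suffice for every $N$. What limits the compression is the number of sensors.

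### B. The Coset Pattern

Let $\gamma(\kappa)$ count the pairs $(n,n')\in\mathcal M^2$ with $n-n'=\kappa$ in $\mathbb Z_N$, and let $\gamma^{*k}$ be its $k$-fold cyclic convolution. A ruler has $\gamma>0$ everywhere. We ask instead for $\gamma^{*k}$ to be uniformly large. Suppose that

$$M^{2k-2}\le N\le \frac{M^{2k}}{2(8k)^{2k}}.\tag{5}$$

By Bertrand's postulate, there is a prime $q\in[M/(8k),M/(4k)]$. Put $v=q^2+q+1$. Singer [12] constructs a set $\mathcal D\subset\{0,\dots,v-1\}$ of size $q+1$ in which each nonzero residue modulo $v$ is a difference exactly once. Define

$$\mathcal B=\mathcal D\cup(\mathcal D+v),\qquad
\mathcal M=\{\lfloor dN/v\rfloor:d\in\mathcal D\}\ \cup\ \bigcup_{p=0}^{k-2}v^p\mathcal B.\tag{6}$$

The next lemma is proved in Appendix B.

*Lemma 1: Under (5), the pattern (6) satisfies*

$$\frac M{8k}\le|\mathcal M|\le M,\qquad \sum_\kappa\gamma(\kappa)^2\le CM^2,\qquad \min_\kappa\gamma^{*k}(\kappa)\ge c\frac{M^{2k}}N.$$

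### C. Reconstruction

Put $m=|\mathcal M|$. The spectral window and the zero-filled periodogram of sensor $t$ are

$$K(i)=\frac1{m^2}\Big|\sum_{n\in\mathcal M}e(ni/N)\Big|^2,\qquad
S_{t,i}=\frac1{Lm^2}\sum_{l=1}^L|\mathbf a_i^H\mathbf y_{t,l}|^2.$$

Given the gains, $S_{t,i}$ is distributed as $\mu_{t,i}\Gamma/L$, where $\Gamma\sim\mathrm{Gamma}(L)$ and

$$\mu_{t,i}=\sum_jK(i-j)(P_jg_{t,j}+\sigma^2).\tag{7}$$

The $k$-th cumulant of an exponential variable is $(k-1)!$. Independence gives

$$\operatorname{cum}_k(\mu_{t,i})=(k-1)!\,[\mathbf K\mathbf P^{k}]_i,\qquad [\mathbf K]_{ij}=K(i-j)^k,\tag{8}$$

where $\mathbf P^k$ is the entrywise power. Since $K(i)=m^{-2}\sum_\kappa\gamma(\kappa)e(\kappa i/N)$, the symmetric circulant matrix $\mathbf K$ has eigenvalues $N\gamma^{*k}(\kappa)/m^{2k}$. Lemma 1 and Parseval's identity now give

$$\|\mathbf K^{-1}\|\le C,\qquad \sum_iK(i)=\frac Nm,\qquad \sum_iK(i)^2\le C\frac N{M^2}.\tag{9}$$

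Thus $\mathbf P^k$ follows from the cumulants by a stable deconvolution.

## IV. Cumulant Estimation

We use Good's formula for cumulants [17]. Let $\zeta=e(1/k)$ and

$$F(x_1,\dots,x_k)=\frac1{k!}\Big(\sum_{p=1}^k\zeta^px_p\Big)^k.$$

If $\mu_1,\dots,\mu_k$ are independent copies of (7), the $s$-th cumulant of $\sum_p\zeta^p\mu_p$ is $\operatorname{cum}_s(\mu_1)\sum_p\zeta^{ps}$. It vanishes for $1\le s<k$, so the $k$-th moment equals $k\operatorname{cum}_k(\mu_1)$. Hence

$$E\,F(\mu_1,\dots,\mu_k)=[\mathbf K\mathbf P^k]_i.\tag{10}$$

Let $\tilde F$ be obtained by expanding $F$ and replacing each power $x_p^s$ by $x_p^sL^s/(L)_s$. Because $E\Gamma^s=(L)_s$, evaluating $\tilde F$ on the periodograms of $k$ distinct sensors gives an unbiased estimate of (10), even for $L=1$.

The complete procedure is as follows.

1. Compute $S_{t,i}$ for all sensors and bins.
2. Form $\lfloor\tau/k\rfloor$ disjoint $k$-tuples of sensors.
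3. Let $\hat u_i$ be the average of $\operatorname{Re}\tilde F(S_{t_1,i},\dots,S_{t_k,i})$ over these tuples.
4. Compute $\mathbf K^{-1}\hat{\mathbf u}$ and clip its entries to $[0,1]$.
5. Take $k$-th roots to obtain $\hat{\mathbf P}$.

If $\tau<k$, we set $\hat{\mathbf P}=\mathbf 0$. The procedure does not use $\sigma$.

## V. Performance Analysis

### A. Achievable Error

The following theorem is proved in Appendix C.

*Theorem 1: Suppose that Assumption 1 and (5) hold. For all $L,\tau\ge1$ and $\sigma>0$, the pattern (6) and the estimator of Section IV satisfy*

$$\sup_{\mathbf P\in[0,1]^N}\frac1NE\|\hat{\mathbf P}-\mathbf P\|^2\le C\min\{1,V\tau^{-1/k}\}.$$

### B. A Lower Bound for All Samplers

Our main result is the converse, proved in Appendices D–F.

*Theorem 2: There are constants $C_0,c>0$, depending only on $k$, with the following property. Suppose that Assumption 1 holds and $N\ge C_0M^{2k-2}$. For all $L,\tau\ge1$ and $\sigma>0$, every sampler with at most $M$ rows and every estimator satisfy*

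$$\sup_{\mathbf P\in[0,1]^N}\frac1NE\|\hat{\mathbf P}-\mathbf P\|^2\ge c\min\{1,V\tau^{-1/k}\}.$$

The proof gives small unknown powers to a constant fraction of the bins and lets the remaining bins act as interference. An exact expansion splits the score into two parts. The first comes from orders below $k$. It can be very informative, but only in $O(M^{2k-2})$ directions. The second is small, because the interference masks changes in the weak bins.

Two obstacles arise. The informative directions move with $\mathbf P$ and may degenerate, which we handle with a van Trees inequality whose prior contains a determinant. Deep fades also remove part of the interference, so we must show that the other bins make up for them.

### C. Effect of the Compression Rate on the Number of Sensors

Enlarging $C_0$ and combining the two theorems solves (4).

*Corollary 1: Under Assumption 1, if $C_0M^{2k-2}\le N\le M^{2k}/C_0$, then*

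$$\mathcal R\asymp\min\{1,V\tau^{-1/k}\}.$$

*For $0<\varepsilon\le c$, the least number of sensors that gives $\mathcal R\le\varepsilon^2$ is of order $(V/\varepsilon^2)^k$.*

For comparison, the white-noise variance in [1, Theorem 3] is $\sigma^4\tau^{-1}\sum_\kappa1/\gamma(\kappa)$, which is at least $\sigma^4N^2/(M^2\tau)$. The second term of $V$ is the counterpart of this factor after averaging over $L$ points. The first term comes from the fading of the other bins and persists as $L\to\infty$. Records longer than $L=(1+\sigma^2)^2N$ therefore gain only a constant factor.

Let $M=\lfloor N^\alpha\rfloor$ with $0<\alpha<1/2$ and $1/(2\alpha)$ not an integer. Corollary 1 applies for large $N$ with $k=\lceil1/(2\alpha)\rceil$. For fixed $\sigma$ and a small fixed $\varepsilon$, the required numbers of sensors have the following orders.

| Cosets $M$ | $k$ | $L=1$ | $L\ge N$ |
|---|---|---|---|
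| $N^{0.4}$ | 2 | $N^{2.4}$ | $N^{0.4}$ |
| $N^{0.3}$ | 2 | $N^{2.8}$ | $N^{0.8}$ |
| $N^{0.2}$ | 3 | $N^{4.8}$ | $N^{1.8}$ |
| $N^{\alpha}$ | $\lceil 1/(2\alpha)\rceil$ | $N^{2k(1-\alpha)}$ | $N^{k(1-2\alpha)}$ |

Hence, for fixed $\sigma$, any positive power of $N$ cosets allows vanishing error with polynomially many sensors. If instead $M=N^{o(1)}$ and $\tau\le N^a$, Theorem 2 with $k>a$ keeps the error bounded away from zero, for every $L$.

### D. Complexity Analysis

A sensor obtains all its $S_{t,i}$ by summing its sample correlations by lag and applying one fast Fourier transform. Step 3 takes a constant number of operations per bin and tuple, and $\mathbf K$ is circulant. For fixed $k$, the total cost is $O(\tau(LM^2+N\log N))$.

## VI. Multi-Pattern Scenario

We now allow $Z$ coset patterns, each with at most $M$ cosets. Each sensor is assigned one of them in advance, as in [7] and [1, Section VII]. For an interval $\mathcal P$, let $\mathcal R_Z(\mathcal P)$ be the minimax MSE per bin over $\mathbf P\in\mathcal P^N$, optimized over the patterns, the assignment, and the estimator. Appendix G proves the following.

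*Theorem 3: There is a constant $C_0$, depending only on $k$, such that under Assumption 1 and*

$$C_0ZM^{2k-2}\le N\le ZM^{2k}/C_0$$

*we have*

$$\mathcal R_Z([0,1])\asymp\min\{1,V\tau^{-1/k}\},\qquad
\mathcal R_Z([\tfrac12,1])\asymp\min\{1,V^k/\tau\}.$$

Additional patterns lower the order $k$ and leave $V$ unchanged. The second formula shows that the slow decay in $\tau$ is caused by nearly empty bins. The threshold of about $V^k$ sensors remains even when no bin is weak.

## VII. Conclusion and Future Work

Under independent flat Rayleigh fading, the bin powers remain estimable below the circular sparse ruler limit. For each fixed $k\ge2$, we found the minimax error up to constants when $N$ lies between $M^{2k-2}$ and $M^{2k}$ with constant margins.

Three questions remain. We have not located the transitions inside those margins. Our constants grow quickly with $k$, so the theorems describe scaling and do not give the accuracy of small designs or the sharp cost of a fixed number of cosets. Finally, the converse uses the Rayleigh law, and correlated fading is not covered.

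## Appendix A: Proof of Proposition 1

Averaging the Gaussian characteristic function over the gains gives, for $x\ge0$,

$$E\exp\big(2\sqrt{-1}\,\sqrt x\operatorname{Re}\mathbf u^H\mathbf y_{t,1}\big)
=\frac{\exp(-x\sigma^2\|\mathbf A^H\mathbf u\|^2)}{\prod_i(1+xP_i|\mathbf a_i^H\mathbf u|^2)}.$$

The decay in $x$ determines $\sigma$. The denominator then determines the multiset $\{P_i|\mathbf a_i^H\mathbf u|^2\}_i$ for every $\mathbf u$.

Suppose that $\mathbf P'$ gives the same distribution and $P_i>0$. Then

$$\prod_j\big(P_i|\mathbf a_i^H\mathbf u|^2-P_j'|\mathbf a_j^H\mathbf u|^2\big)$$

is the zero polynomial in the real and imaginary parts of $\mathbf u$. One factor vanishes identically, so $P_i\mathbf b_i=P_j'\mathbf b_j$ for some $j$. This forces $P_i=P'_j$ and $(i-j)(n-n')=0$ in $\mathbb Z_N$ for all $n,n'\in\mathcal M$. If the greatest common divisor is one, then $j=i$. Exchanging the roles of $\mathbf P$ and $\mathbf P'$ gives $\mathbf P=\mathbf P'$.

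If the divisor is $d>1$, then $\mathbf b_0=\mathbf b_{N/d}$. Swapping these two powers leaves the distribution unchanged. $\square$

## Appendix B: Proof of Lemma 1

We have $q+1\le|\mathcal M|\le(2k-1)(q+1)\le M$. Since $q^2\le v\le2q^2$, condition (5) implies

$$2v^{k-1}\le N\le v^k/2.$$

Call a set Sidon if its nonzero ordered differences are distinct modulo $N$. Each $v^p\mathcal D$ with $p\le k-2$ is Sidon, because its nonzero integer differences are distinct and lie in $(-N/2,N/2)$.

Next consider the first set in (6). If $d-d'\equiv a\pmod v$, then $\lfloor dN/v\rfloor-\lfloor d'N/v\rfloor$ is at distance less than one from $aN/v$ on the circle $\mathbb R/N\mathbb Z$. The points $aN/v$ are at least two apart. This set is therefore Sidon, and it has distinct differences $\lambda_a$, $a\in\mathbb Z_v$, with $\lambda_a$ at distance less than one from $aN/v$.

Thus $\mathcal M$ is a union of $2k-1$ Sidon sets of size $q+1$. For each of them, the sum of squared difference counts is at most $2(q+1)^2$. This sum is the fourth power of the normalized $L^4$ norm of the Fourier transform of the indicator. The indicator of $\mathcal M$ is at most the sum of the indicators, so the triangle inequality gives

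$$\sum_\kappa\gamma(\kappa)^2\le2(2k-1)^4(q+1)^2.$$

Every integer in $[0,v)$ is a difference of two elements of $\mathcal B$. By expansion in base $v$, every integer in $[0,v^{k-1})$ is a sum of $k-1$ differences of $\mathcal M$. Hence $\gamma^{*k}(\kappa)$ is at least the number of $\lambda_a$ in the closed arc $[\kappa-v^{k-1}+1,\kappa]$. The arc has integer endpoints, so it contains $\lambda_a$ whenever it contains $aN/v$. Therefore

$$\gamma^{*k}(\kappa)\ge\Big\lfloor\frac{(v^{k-1}-1)v}N\Big\rfloor\ge\Big\lfloor\frac{v^k}{2N}\Big\rfloor\ge\frac{v^k}{4N}.\tag{11}$$

Since $v\ge M^2/(8k)^2$, the lemma follows. $\square$

## Appendix C: Proof of Theorem 1

Let $\mathcal L_s$ be the Laguerre polynomial of degree $s$ and parameter $L-1$. For $\Gamma\sim\mathrm{Gamma}(L)$, we use the standard identities

$$\sum_{s\ge0}\mathcal L_s(x)u^s=(1-u)^{-L}e^{-xu/(1-u)},\qquad E\,\mathcal L_s(\Gamma)^2=\frac{(L)_s}{s!}.\tag{12}$$

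Apply the substitution of Section IV to $(x-\mu)^s$ and evaluate at $x=\mu\Gamma/L$. The result is

$$(-\mu)^s\sum_{j=0}^s\binom sj\frac{(-\Gamma)^j}{(L)_j}=(-\mu)^s\frac{s!}{(L)_s}\mathcal L_s(\Gamma).$$

Its second moment is $s!\mu^{2s}/(L)_s\le s!(\mu^2/L)^s$.

Fix a bin and a tuple of sensors, and condition on their gains. Put $\Omega=\sum_p\zeta^p\mu_p$. With multi-indices $\alpha$,

$$F(\mathbf x)=\sum_{|\alpha|\le k}\frac{\Omega^{k-|\alpha|}}{(k-|\alpha|)!}\prod_p\frac{\zeta^{p\alpha_p}(x_p-\mu_p)^{\alpha_p}}{\alpha_p!}.$$

The substitution is linear and acts on each variable separately, and the sensors are independent. Hence

$$E\big[|\tilde F|^2\mid\text{gains}\big]\le C\Big(|\Omega|+L^{-1/2}\sum_p\mu_p\Big)^{2k}.$$

Minkowski's inequality and (9) give $\|\mu_p\|_{L^{2k}}\le C(1+\sigma^2)N/M$. For $s\ge2$,

$$0\le\operatorname{cum}_s(\mu_p)\le(s-1)!\sum_iK(i)^s\le(s-1)!\Big(\sum_iK(i)^2\Big)^{s/2}.$$

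The moment–cumulant formula then gives $\|\mu_p-E\mu_p\|_{L^{2k}}\le C\sqrt N/M$. The same bound holds for $\Omega$, because $\sum_p\zeta^p=0$. We conclude that

$$E|\tilde F|^2\le CV^k.\tag{13}$$

For $\tau\ge k$, unbiasedness, independence of the tuples, and (9) yield

$$\frac1NE\|\mathbf K^{-1}\hat{\mathbf u}-\mathbf P^k\|^2\le C\frac{V^k}\tau.\tag{14}$$

Clipping does not increase this error. Also $|a-b|^k\le|a^k-b^k|$ for $a,b\ge0$. By Jensen's inequality, the MSE per bin is at most $(CV^k/\tau)^{1/k}$.

The MSE is always at most one. This also covers $\tau<k$, since (5) gives $V\ge1$. $\square$

## Appendix D: A van Trees Inequality with Moving Directions

The following lemma allows arbitrarily large information in half of the directions. Its proof uses the matrix-weighted form of the van Trees argument due to Gill and Levit [18]. The choice of weight and prior makes the result independent of all condition numbers.

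*Lemma 2: Let $p_{\boldsymbol\theta}(y)$, $\boldsymbol\theta\in[0,1]^n$, be densities that are continuously differentiable in $\boldsymbol\theta$ for each $y$. Suppose that their Fisher matrix satisfies*

$$\mathbf J(\boldsymbol\theta)\preceq\mathbf T(\boldsymbol\theta)^T\mathbf T(\boldsymbol\theta)+\mathbf E(\boldsymbol\theta),\qquad \mathbf E\succeq0,\quad\operatorname{tr}\mathbf E\le n.$$

*Here $\mathbf T$ is real with $r\le n/2$ rows, and its $j$-th column $\mathbf t_j$ is a polynomial of degree at most $k$ in $\theta_j$ alone. Then every estimator has $\sup_{\boldsymbol\theta}E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\ge cn$.*

*Proof:* We may assume that $\hat{\boldsymbol\theta}$ takes values in the cube. Put

$$\mathbf G=\mathbf I+\mathbf T\mathbf T^T,\qquad \mathbf C=(\mathbf I+\mathbf T^T\mathbf T)^{-1}=\mathbf I-\mathbf T^T\mathbf G^{-1}\mathbf T.$$

Then $0\prec\mathbf C\preceq\mathbf I$ and

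$$\operatorname{tr}\mathbf C\ge n-r\ge n/2,\qquad\operatorname{tr}(\mathbf C\mathbf J\mathbf C)\le r/4+n\le2n.$$

Choose the prior

$$\pi(\boldsymbol\theta)\propto\det\mathbf G(\boldsymbol\theta)\prod_j\rho(\theta_j),\qquad\rho(x)=x^2(1-x)^2.$$

Let $\mathbf c_i$ be the $i$-th column of $\mathbf C$, and let $\delta_i=\operatorname{div}(\pi\mathbf c_i)/\pi$. Expectations below include the prior. Integrating by parts in $\boldsymbol\theta$ for each $y$ gives

$$E\,C_{ii}=E\big[(\hat\theta_i-\theta_i)(\delta_i+\mathbf c_i^T\nabla\log p_{\boldsymbol\theta})\big].$$

Summing over $i$ and applying Cauchy–Schwarz,

$$\frac n2\le\big(E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\big)^{1/2}\Big(\sqrt{2n}+\big(\textstyle\sum_iE\delta_i^2\big)^{1/2}\Big).\tag{15}$$

It remains to prove $\sum_iE\delta_i^2\le Cn$.

Both $\pi$ and $\nabla\pi$ vanish on the boundary. One integration by parts gives $E\delta_i^2=-E[\mathbf c_i^T\nabla\delta_i]$. A second one removes the second derivatives of $\mathbf c_i$ and gives

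$$E\delta_i^2=E\sum_{j,l}(\partial_lC_{ji})(\partial_jC_{li})-E\,\mathbf c_i^T(\nabla^2\log\pi)\mathbf c_i.$$

Consequently,

$$\sum_iE\delta_i^2\le\sum_jE\|\partial_j\mathbf C\|_F^2+E\operatorname{tr}\big(\mathbf C^2(-\nabla^2\log\pi)\big).\tag{16}$$

The matrix $\mathbf G_j=\mathbf G-\mathbf t_j\mathbf t_j^T$ does not depend on $\theta_j$. Define

$$\mathbf z_j=\mathbf G_j^{-1/2}\mathbf t_j,\qquad f_j=1+\|\mathbf z_j\|^2,\qquad\mathbf u_j=\mathbf T^T\mathbf G^{-1}\mathbf t_j',$$

where a prime denotes differentiation in $\theta_j$. The rank-one update formulas give

$$\det\mathbf G=f_j\det\mathbf G_j,\qquad[\mathbf C^2]_{jj}\le C_{jj}=\frac1{f_j},\qquad \mathbf t_j^T\mathbf G^{-1}\mathbf t_j''=\frac{\mathbf z_j^T\mathbf z_j''}{f_j}.$$

Moreover, $\|\mathbf u_j\|^2\le\mathbf t_j'^T\mathbf G^{-1}\mathbf t_j'\le\|\mathbf z_j'\|^2$. Since $\partial_j\mathbf C=-\mathbf c_j\mathbf u_j^T-\mathbf u_j\mathbf c_j^T$, we obtain

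$$\|\partial_j\mathbf C\|_F^2\le4\|\mathbf z_j'\|^2/f_j.$$

For the Hessian, let $B_{jl}=[\mathbf u_l]_j$ and $Q_{jl}=\mathbf t_j'^T\mathbf G^{-1}\mathbf t_l'$. Differentiating $\partial_j\log\det\mathbf G=2\mathbf t_j^T\mathbf G^{-1}\mathbf t_j'$ gives

$$-\partial_j\partial_l\log\det\mathbf G=2B_{jl}B_{lj}-2C_{jl}Q_{jl}-2\cdot\mathbf 1_{j=l}\,\mathbf t_j^T\mathbf G^{-1}\mathbf t_j''.$$

We multiply by $[\mathbf C^2]_{jl}$ and sum each of the three terms.

- Since $|[\mathbf C^2]_{jl}|\le\sqrt{C_{jj}C_{ll}}$, the first contributes at most $2\sum_{j,l}C_{ll}B_{jl}^2\le2\sum_l\|\mathbf z_l'\|^2/f_l$.
- The second contributes at most zero, because the entrywise product of $\mathbf C$ and $\mathbf Q$ is positive semidefinite.
- The third contributes at most $\sum_j(1+\|\mathbf z_j''\|^2/f_j)$.

Finally, $0\le-(\log\rho)''\le2/\rho$. Thus (16) is at most

$$\sum_jE\Big[1+\frac{6\|\mathbf z_j'\|^2+\|\mathbf z_j''\|^2}{f_j}+\frac2{\rho(\theta_j)}\Big].$$

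Given the other coordinates, $\theta_j$ has density proportional to $f_j\rho$. The conditional expectation of the $j$-th term is therefore

$$1+\frac{\int_0^1(6\|\mathbf z_j'\|^2+\|\mathbf z_j''\|^2)\rho+2\int_0^1(1+\|\mathbf z_j\|^2)}{\int_0^1(1+\|\mathbf z_j\|^2)\rho}.$$

By equivalence of norms, every scalar polynomial $z$ of degree at most $k$ satisfies $\int_0^1(z^2+z'^2+z''^2)\le C\int_0^1z^2\rho$. Applying this to the constant one and to each coordinate of $\mathbf z_j$ bounds the ratio by $C$. The lemma follows from (15). $\square$

## Appendix E: Interference Under Deep Fades

We use two published results.

*Reweighting [19, Lemma 1 and Theorem 2]:* For $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^D$ and $\alpha>0$, there are weights $\omega_j\in[0,1]$, at most $D/\alpha$ of them different from one, such that $\omega_j^2\mathbf x_j^T\mathbf G^+\mathbf x_j\le\alpha$ for all $j$. Here $\mathbf G=\sum_j\omega_j^2\mathbf x_j\mathbf x_j^T$ and $\mathbf G^+$ is its pseudoinverse.

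*Partitioning [20, Corollary 1.5]:* Suppose that $\sum_j\mathbf u_j\mathbf u_j^T=\mathbf I$ and $\|\mathbf u_j\|^2\le\alpha$. For every $r$, the indices can be split into $r$ parts, each satisfying $\|\sum_{j\in\text{part}}\mathbf u_j\mathbf u_j^T\|\le(r^{-1/2}+\sqrt\alpha)^2$.

*Lemma 3: Let $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^D$ with $D\le cN$. There are weights $\omega_j\in[0,1]$ and a set $\mathcal I$ of at least $cN$ indices with the following property. Let $s_j>0$, $j\notin\mathcal I$, be independent with $\Pr(s_j\le u)\le(2k+1)u$ for all $u>0$. For every $i\in\mathcal I$, the quantity*

$$\ell_i=\min\Big\{\|\mathbf w\|^2:\sum_{j\notin\mathcal I}w_js_j\omega_j\mathbf x_j=\mathbf x_i\Big\}$$

*is finite and satisfies $E\ell_i^{2k}\le C(D/N)^{2k}$.*

*Proof:* *Step 1: partition.* Reweight with $\alpha=2D/N$. Work in the range of $\mathbf G$ and put $\mathbf u_j=(\mathbf G^+)^{1/2}\omega_j\mathbf x_j$. Let $\nu=2k$, $r=4\nu+1$, and $\beta=2r$. Partition the indices into $r$ parts as above. Their matrices sum to $\mathbf I$, so each has least eigenvalue at least $1-(r-1)(r^{-1/2}+\sqrt\alpha)^2$. For small enough $D/N$, every part therefore satisfies

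$$\beta^{-1}\mathbf I\preceq\sum_{j\in\text{part}}\mathbf u_j\mathbf u_j^T\preceq\mathbf I.\tag{17}$$

One part contains at least $N/(2r)$ indices of weight one. Let $\mathcal I$ consist of these indices. We represent $\mathbf u_i$, $i\in\mathcal I$, using the other $4\nu$ parts.

*Step 2: representation.* By quantile coupling, we may take $s_j\ge U_j/(2k+1)$ with independent uniform $U_j$. The quantity $\ell_i$ is nonincreasing in each $s_j$ and homogeneous of degree $-2$. It thus suffices to treat $s_j$ uniform on $(0,1)$.

Put $\eta=1/(2\beta^{2\nu})$. Start with $\mathbf w=\mathbf 0$ and residual $\mathbf e=\mathbf u_i$. In round $t=1,2,\dots$, visit the $4\nu$ parts in turn. At each visit, write $\mathbf e=\sum_{j\in\text{part}}d_j\mathbf u_j$ with $\mathbf d$ of least norm, so that $\|\mathbf d\|^2\le\beta\|\mathbf e\|^2$. Add $d_j/s_j$ to $w_j$ whenever $s_j\ge\eta^t$. The new residual is

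$$\mathbf e'=\sum_{j\in\text{part}:\ s_j<\eta^t}d_j\mathbf u_j.$$

The identity $\mathbf u_i=\mathbf e+\sum_jw_js_j\mathbf u_j$ is preserved, and the residual vanishes once $\eta^t\le\min_js_j$.

The vector $\mathbf d$ depends only on the outcomes of earlier threshold comparisons. Given those outcomes, each $j$ in the current part has $s_j<\eta^t$ with probability at most $\eta$. By (17),

$$E\|\mathbf e'\|^{2\nu}\le E\Big[\|\mathbf d\|^{2\nu-2}\sum_jd_j^2\mathbf 1_{s_j<\eta^t}\Big]\le\eta\beta^\nu E\|\mathbf e\|^{2\nu}.$$

No visit increases the $L^{2\nu}$ norm of the residual, and a full round multiplies it by at most $(\eta\beta^\nu)^2=\eta/2$. Summing the increments of $\mathbf w$ gives

$$\big(E\|\mathbf w\|^{2\nu}\big)^{1/(2\nu)}\le\sum_{t\ge1}4\nu\sqrt\beta\,\eta^{-t}(\eta/2)^{t-1}\|\mathbf u_i\|\le C\|\mathbf u_i\|.$$

Since $\|\mathbf u_i\|^2\le2D/N$, the lemma follows. $\square$

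## Appendix F: Proof of Theorem 2

Enlarging the row space of $\mathbf A$ can only help an estimator, so we assume that $\mathbf A$ has rank $M$. We regard the $\mathbf b_i$ as elements of the real space of Hermitian matrices, which has dimension $M^2$. The sensor index is omitted.

### A. Expansion of the Score

Fix a set $\mathcal I$ of $n$ bins and fix the powers outside it. Call an observation $y$ *dominating with constant $\Lambda$* if the following conditions hold.

1. The data of one sensor can be simulated from $y$ without knowing $(P_i)_{i\in\mathcal I}$.
2. Given $(g_i)_{i\in\mathcal I}$, it has a density $h(y;\mathbf B)$, where $\mathbf B=\sum_{i\in\mathcal I}P_ig_i\mathbf b_i$. For each $y$, this function is $k$ times continuously differentiable near the cone generated by these $\mathbf b_i$, within their span. It and its derivatives are bounded on the cone.
3. Let $D_i$ denote differentiation along $\mathbf b_i$. Then $\int D_ih\,dy=0$. For $1\le s\le k$, the integrals $\int(D_i^sh)^2/h\,dy$ are bounded uniformly over the cone and over $i\in\mathcal I$. For $s=k$, they are at most $\Lambda$.

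*Lemma 4: Suppose that such an observation exists and $n\ge2kM^{2k-2}$. Let $P_*\ge0$ and $\epsilon>0$ satisfy*

$$4\tau\Lambda\epsilon^2(P_*+\epsilon)^{2k-2}\le1.\tag{18}$$

*Then every estimator has worst-case total squared error at least $cn\epsilon^2$ over $(P_i)_{i\in\mathcal I}\in[P_*,P_*+\epsilon]^n$.*

*Proof:* It suffices to treat estimators based on $\tau$ copies of $y$, since randomization does not help under squared loss. One copy has density $p=E_gh$.

For an exponential variable $g$, integration by parts gives $E[g\phi(g)]=E\phi(g)+E[g\phi'(g)]$. Applying this $k-1$ times to $\partial p/\partial P_i=E_g[g_iD_ih]$ yields the exact expansion

$$\frac{\partial p}{\partial P_i}=\sum_{s=1}^{k-1}P_i^{s-1}E_g[D_i^sh]+\xi_i,\qquad\xi_i=P_i^{k-1}E_g[g_iD_i^kh].\tag{19}$$

By Cauchy–Schwarz and $Eg_i^2=2$,

$$\int\frac{\xi_i^2}p\,dy\le P_i^{2k-2}E_g\Big[g_i^2\int\frac{(D_i^kh)^2}h\,dy\Big]\le2P_i^{2k-2}\Lambda.$$

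The derivative $D_i^sh$ is linear in the tensor $\mathbf b_i^{\otimes s}$. For each $s<k$, select a basis from $\{\mathbf b_i^{\otimes s}:i\in\mathcal I\}$. Together these bases have $r\le\sum_{s=1}^{k-1}M^{2s}\le n/2$ elements. The sum in (19) can then be written as $\boldsymbol\psi^T\mathbf t_i^0(P_i)$. Each entry of $\boldsymbol\psi$ has the form $E_g[D_j^sh]$, and $\mathbf t_i^0$ is a fixed vector polynomial of degree at most $k-2$. Condition 3 gives $\int\|\boldsymbol\psi\|^2/p\,dy\le\Psi$ for some finite $\Psi$ independent of the unknown powers.

Set $P_i=P_*+\epsilon\theta_i$, and let $\mathbf T_0$ have columns $\mathbf t_i^0$. The scores have mean zero, so Fisher information adds over the sensors. Hence

$$\mathbf J\preceq2\tau\epsilon^2\Psi\,\mathbf T_0^T\mathbf T_0+2\tau\epsilon^2\int\frac{\boldsymbol\xi\boldsymbol\xi^T}p\,dy.$$

By (18), the last matrix has trace at most $n$. Lemma 2 applies with $\mathbf T=(2\tau\epsilon^2\Psi)^{1/2}\mathbf T_0$, whatever the size of $\Psi$. $\square$

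We now construct one dominating observation for each term of $V$. For large $C_0$, the hypothesis $N\ge C_0M^{2k-2}$ ensures the size conditions of Lemmas 3 and 4 in both constructions.

### B. The Finite-Record Term

Apply Lemma 3 to the $\mathbf a_j$, viewed in $\mathbb R^{2M}$, and set $P_j=\omega_j^2$ outside $\mathcal I$. Let $y$ consist of the sensor data and the gains outside $\mathcal I$. Condition 1 is immediate. Condition 2 holds because the covariance (3) satisfies $\mathbf R\succeq\sigma^2\mathbf A\mathbf A^H\succ0$.

Put $s_j=\min\{g_j,1\}^{1/2}$, so that $\Pr(s_j\le u)\le u$. Then

$$\mathbf R\succeq(1+\sigma^2)\sum_{j\notin\mathcal I}s_j^2\omega_j^2\mathbf a_j\mathbf a_j^H.$$

It follows that $\chi_i=\mathbf a_i^H\mathbf R^{-1}\mathbf a_i\le\ell_i/(1+\sigma^2)$.

If $\mathbf a_i=\mathbf 0$, all derivatives along $\mathbf b_i$ vanish. Otherwise, $\Gamma=\sum_l|\mathbf a_i^H\mathbf R^{-1}\mathbf y_l|^2/\chi_i$ is $\mathrm{Gamma}(L)$ given the gains. The rank-one update formulas give

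$$\frac{h(y;\mathbf B+x\mathbf b_i)}{h(y;\mathbf B)}=(1+x\chi_i)^{-L}\exp\Big(\frac{x\chi_i\Gamma}{1+x\chi_i}\Big).$$

By (12), $D_i^sh/h=s!(-\chi_i)^s\mathcal L_s(\Gamma)$. For $s\ge1$, this has mean zero and second moment $s!(L)_sE\chi_i^{2s}$. Since $(L)_k\le k!L^k$, Lemma 3 gives condition 3 with

$$\Lambda=C\Big(\frac{LM^2}{(1+\sigma^2)^2N^2}\Big)^k.\tag{20}$$

### C. The Fading Term

Apply Lemma 3 to the $\mathbf b_j\in\mathbb R^{M^2}$, and set $P_j=\omega_j$ outside the resulting set $\mathcal I$. For $j\notin\mathcal I$, use the beta–gamma factorization

$$g_j=s_j\Gamma_j,\qquad s_j\sim\mathrm{Beta}(1,2k+1),\quad\Gamma_j\sim\mathrm{Gamma}(2k+2),$$

with all factors independent. Note that $\Pr(s_j\le u)\le(2k+1)u$.

Let $\mathbf w(\mathbf B)$ be the least-norm solution of $\sum_{j\notin\mathcal I}w_js_j\omega_j\mathbf b_j=\mathbf B$. Given $\mathbf s$, it is linear in $\mathbf B$. Define

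$$y=\big(\mathbf s,\ \boldsymbol\Gamma+\mathbf w(\mathbf B)\big).$$

From $y$ we can compute

$$\sum_{j\notin\mathcal I}s_j\omega_j(\Gamma_j+w_j(\mathbf B))\mathbf b_j+\sigma^2\mathbf A\mathbf A^H=\mathbf R.$$

We can therefore simulate the sensor data for any $L$, which is condition 1.

The density $\varphi(x)=x^{2k+1}e^{-x}\mathbf 1_{x>0}/(2k+1)!$ of $\Gamma_j$ has bounded continuous derivatives up to order $k$ on $\mathbb R$. This gives condition 2. For $1\le a\le k$, the variable $\varphi^{(a)}(\Gamma_j)/\varphi(\Gamma_j)$ has mean zero. It has finite variance because it is a polynomial of degree at most $k$ in $1/\Gamma_j$.

With $\mathbf w=\mathbf w(\mathbf b_i)$ and $1\le a\le k$,

$$\frac{D_i^ah}h=a!\sum_{|\alpha|=a}\ \prod_{j}\frac{(-w_j)^{\alpha_j}}{\alpha_j!}\,\frac{\varphi^{(\alpha_j)}(\Gamma_j)}{\varphi(\Gamma_j)}.$$

Given $\mathbf s$, terms whose multi-indices have different supports are orthogonal. At most $2^a$ multi-indices share a support. The conditional second moment is thus at most

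$$C\sum_{|\alpha|=a}\prod_jw_j^{2\alpha_j}\le C\|\mathbf w\|^{2a}=C\ell_i^a.$$

Lemma 3 gives condition 3 with

$$\Lambda=C(M^2/N)^k.\tag{21}$$

### D. Completion of the Proof

In each construction, $n\ge cN$. Apply Lemma 4 with $P_*=0$ and $\epsilon^2=\min\{1,(4\tau\Lambda)^{-1/k}\}$. All powers used lie in $[0,1]$. By (20) and (21), the worst-case MSE per bin is at least both

$$c\min\Big\{1,\frac{(1+\sigma^2)^2N^2}{M^2L}\tau^{-1/k}\Big\}\quad\text{and}\quad c\min\Big\{1,\frac N{M^2}\tau^{-1/k}\Big\}.$$

The larger of the two terms in (1) is at least $V/2$, which proves the theorem. $\square$

## Appendix G: Proof of Theorem 3

*Upper bounds.* The hypothesis implies $M\ge C_0$ and $M^{2k-2}\le N$. Choose $q,v,\mathcal B,\mathcal M$ as in (6). We still have $2v^{k-1}\le N$. Put $Z'=\lceil2N/v^k\rceil$. For large $C_0$, we have $Z'\le Z$. Since $v\ge7$, we also have $Z'v^{k-1}\le2N/v+v^{k-1}\le N$. Use the patterns

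$$\mathcal M_z=\mathcal M\cup(\mathcal B+zv^{k-1})\pmod N,\qquad 0\le z<Z'.$$

Each is a union of $2k+1$ Sidon sets of size $q+1$. The first two bounds of Lemma 1, and hence (13), hold for each of them.

Sums of $k-1$ differences of $\mathcal M_z$ cover the integers in $[zv^{k-1},(z+1)v^{k-1})$. The argument for (11), with an arc of $Z'v^{k-1}$ integers, gives

$$\sum_z\gamma_z^{*k}(\kappa)\ge\frac{Z'v^k}{4N}.$$

Thus the average $\bar{\mathbf K}$ of the matrices (8) has least eigenvalue at least $v^k/(4M^{2k})\ge c$.

If $\tau\ge kZ'$, assign $\lfloor\tau/(kZ')\rfloor$ tuples to each pattern and average $\operatorname{Re}\tilde F$ over all tuples. Then (14) holds with $\bar{\mathbf K}$, and the bound on $[0,1]^N$ follows as in Appendix C. On $[1/2,1]^N$, clip to $[2^{-k},1]$ instead. The $k$-th root is Lipschitz on this interval, so the MSE per bin is at most $CV^k/\tau$.

If $\tau<kZ'$, then $\tau\le CV^k$, and the trivial bound of one suffices.

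*Lower bounds.* Fix the patterns and the assignment. We need a single set $\mathcal I$ for all patterns. Let $\mathbf x_j^{(z)}$ be the vectors used for pattern $z$ in either construction of Appendix F. Their dimension is at most $D$, where $D=2M$ or $D=M^2$.

For a coset pattern, the shift $j\mapsto j+1$ acts on these vectors by an orthogonal map. The values $\mathbf x_j^T\mathbf G^+\mathbf x_j$, with all weights equal to one, are therefore independent of $j$. They sum to the rank of $\mathbf G$, so each is at most $D/N$. The same argument bounds these values by $ZD/N$ for the stacked vectors $(\mathbf x_j^{(1)},\dots,\mathbf x_j^{(Z)})$.

Since $ZD/N\le2/C_0$, we can partition the stacked vectors as in Step 1 of Lemma 3, without reweighting. The sum of outer products over each part is then at least $\beta^{-1}$ times the full sum. Restricting this inequality to diagonal blocks gives (17) for every pattern simultaneously. Take $\mathcal I$ to be the largest part. Step 2 applies to each pattern with $\|\mathbf u_i\|^2\le D/N$. Hence (20), or respectively (21), holds for all sensors, with $P_j=1$ outside $\mathcal I$.

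In the proof of Lemma 4, stack the matrices $\mathbf T_0$ of the $Z$ patterns. The result has at most $kZM^{2k-2}\le n/2$ rows for large $C_0$. The remainder has the same trace bound, because it is summed over $\tau$ sensors in total. The conclusion of Lemma 4 is therefore unchanged.

For $[0,1]^N$, choose $P_*$ and $\epsilon$ as in Appendix F. For $[1/2,1]^N$, choose $P_*=1/2$ and $\epsilon^2=\min\{1/4,(4\tau\Lambda)^{-1}\}$. Taking the better of (20) and (21) gives the two lower bounds. $\square$
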